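# Minimax rates for gradient-enhanced neural network approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the gradient of a Barron function on $[-1,1]^d$ can be learned from exact values at $n$ random points, when $m$ of these points also carry a gradient label. For every fixed $d\ge2$ and all $0\le m\le n$, the minimax mean gradient error is, up to logarithmic factors,
$$\min\Big\{n^{-\frac{2d+3}{5d}},\; n^{-\frac{2d+3}{6d}}\,m^{-\frac16}\Big\}.$$
Thus gradient labels improve the convergence exponent, although the data are noiseless and the dimension is fixed. They begin to do so at $m=n^{(2d+3)/(5d)}$. For $d\ge4$ we also find the rate of path-norm regularized training. It is optimal when a fixed percentage of the samples carry gradients, and suboptimal by a power of $n$ when $m/n$ is polynomially small.

## 1 Introduction

Neural network surrogates are often trained on derivatives as well as function values [2]. This is attractive in uncertainty quantification, where adjoint solvers supply gradients cheaply. Feng and Zeng [5] study this approach for two-layer networks and Barron targets [4]. For networks of bounded path norm that fit all the data, their estimate bounds the gradient risk at the rate $n^{-1/2}$.

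Their experiments also use "X% gradient-enhanced" data, in which only some samples carry gradients. Their analysis does not cover this case, and it does not show that gradient labels are needed. The need is not obvious, since gradients multiply the number of exact observations by at most $d+1$.

We settle both questions, up to logarithms, for the uniform inputs used in those experiments. Our contributions are the following.

- We prove matching bounds for the minimax gradient risk (Theorems 3.2 and 3.6). With all gradients available, $n^{-1/2}$ improves to $n^{-1/2-1/(2d)}$ and no further. With none, the optimal rate is $n^{-2/5-3/(5d)}$. In between, the error is flat in $m$ up to a threshold and then decays like $m^{-1/6}$.
- We show that path-norm regularized training has the rate $\min\{n^{-(d+3)/(4d)},\,n^{-1/(2d)}m^{-1/2}\}$ for $d\ge4$. No tuning of its parameters improves this (Theorem 3.7).
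- We deduce how expensive a gradient may be before it stops being worth computing (Section 4).

The closest earlier results concern other kinds of information. Siegel [15] approximates the gradient of a *known* Barron function by $N$ neurons at the rate $N^{-1/2-1/(2d)}$. Parhi and Nowak [12] obtain near-minimax rates for function values under noise, and Li and Lu [9] recover derivatives from perturbed functions by regularization. Bounds for Sobolev losses in terms of network size appear in [16]. Derivative data are known to improve rates in *noisy* regression [3, 6]. For exact data and $L^q$ recovery of Sobolev functions, independent random values are already essentially optimal [8]. To our knowledge, neither our rate for $m=0$ nor the dependence on $m$ was known.

The proofs borrow several ideas: Gaussian priors for lower bounds [7], Maurey's sampling argument, the margin argument of [13], minimum distance estimation [17], and median-of-means estimation [10]. Lemma 2.1 is an anisotropic form of an embedding from [1, 11]. We do not use the estimates of [5].

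Section 2 fixes the setting. Section 3 contains the error estimates, Section 4 applies them to simulation budgets, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem setup

Fix $d\ge2$. Let $\lambda$ be the uniform probability measure on $\mathcal X=[-1,1]^d$. All $L^p$ norms refer to $\lambda$, and $|\cdot|$ is the Euclidean norm. Put $\Theta=\{(w,b):\|w\|_1+|b|=1\}$. For $\theta\in\Theta$, let $\ell_\theta(x)=w\cdot x+b$ and $\sigma_\theta=\max\{\ell_\theta,0\}$. A signed measure $\mu$ on $\Theta$, with total variation $\|\mu\|$, defines
$$f_\mu=\int\sigma_\theta\,d\mu,\qquad \nabla f_\mu=\int w\,\mathbf 1\{\ell_\theta>0\}\,d\mu .$$
The second expression is the classical gradient almost everywhere. A finitely supported $\mu$ is a two-layer network with biases and path norm $\|\mu\|$. We do not truncate the output. The Barron norm $\|f\|_{\mathcal B}$ is the least $\|\mu\|$ with $f=f_\mu$ on $\mathcal X$, and $\mathcal B$ is its unit ball.

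The nodes $x_1,\dots,x_n$ are independent with law $\lambda$. We observe $f^*(x_i)$ for $i\le n$ and $\nabla f^*(x_i)$ for $i\le m$. The gradient risk of [5] and its minimax value are
$$L'(f)=\|\nabla f-\nabla f^*\|_{L^1},\qquad \mathcal R(n,m)=\inf_{\hat f}\sup_{f^*\in\mathcal B}\mathbb E\,L'(\hat f).$$
The infimum is over all estimators. The restriction $0\le f^*\le1$ of [5] changes only constants, as one sees by passing to $(1+f^*)/2$.

Constants $c,C>0$ depend only on $d$, and $n$ is large in terms of $d$. We write $a\lesssim b$ for $a\le C(\ln n)^Cb$. A *dyadic* number is a power of two. Set
$$r=n^{-1/d},\quad \tau=\frac{r^{3/2}}n,\quad m_*=\tau^{-2/5},\quad M=\max\{m,m_*\},\quad h=(M\tau)^{2/3},\quad \Psi=\sqrt{\frac hM}.$$
Then $\Psi$ is the rate in the abstract, and
$$\frac1n\le\frac1M\le h\le r,\qquad \Psi=\tau^{1/2}h^{-1/4}\ge\sqrt{\frac rn},\qquad \Psi=h\ \text{ if } m\le m_*. \tag{2.1}$$

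### 2.2 Barron space

We need a supply of Barron functions that oscillate mainly in one direction. Write $\xi=(\xi_1,\xi')$.

**Lemma 2.1.** *Let $0<\delta\le1$, and let $F:\mathbb R^d\to\mathbb R$ be continuous with compact support. If the integral below is finite, then $F=f_\mu$ and $\nabla F=\nabla f_\mu$ at every point of $\mathcal X$, where*
$$\|\mu\|^2\le C\delta^{d-1}\int|\hat F(\xi)|^2\Big(|\xi_1|+\frac{1+|\xi'|}{\delta}\Big)^{d+3}d\xi .$$
*In particular, $\delta=1$ gives $\|\mu\|\le C\|F\|_{H^{(d+3)/2}}$.*

*Proof.* Fourier inversion in polar coordinates gives $F(x)=\int_{S^{d-1}}F_\omega(\omega\cdot x)\,d\omega$, with
$$F_\omega(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat F(s\omega)|s|^{d-1}e^{ist}\,ds .$$
For $|t|<d$, Taylor's formula reads
$$F_\omega(t)=F_\omega(-d)+F_\omega'(-d)(t+d)_++\int_{-d}^dF_\omega''(s)(t-s)_+\,ds. \tag{2.2}$$
It may be differentiated at every such $t$. Hence we obtain a representation with $\|\mu\|\le C\int\|F_\omega\|_{H^2(\mathbb R)}\,d\omega$.

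The function $p(\omega)=\delta^{1-d}(1+|\omega'|/\delta)^{-d}$ has integral at most $C$ over the sphere. By Cauchy–Schwarz and Plancherel,
$$\|\mu\|^2\le C\int|\hat F(\xi)|^2\,\frac{(1+|\xi|)^{d+3}}{p(\xi/|\xi|)}\,d\xi .$$
The claim follows from $(1+|\xi|)|\xi'|/|\xi|\le1+|\xi'|$. ∎

We record three elementary tools.

*Slabs.* For all $\theta\in\Theta$ and $s>0$,
$$\lambda\{|\ell_\theta|\le s\}\le Cs. \tag{2.3}$$
Indeed, either some $|w_j|\ge1/(4d)$, or $|\ell_\theta|\ge1/2$ on $\mathcal X$.

*Local slopes.* For dyadic $s\le1$, tile $\mathcal X$ by cubes of side $s$. On a cube $q$ with centre $c_q$, let $G_sf$ be the constant vector $12s^{-d-2}\int_q(y-c_q)f(y)\,dy$. It equals $\nabla f$ if $f$ is affine on $q$. Therefore
$$|(\nabla-G_s)\sigma_\theta|\le C\,\mathbf 1\{|\ell_\theta|\le s\}, \tag{2.4}$$
$$\|(\nabla-G_s)f\|_{L^1}\le Cs\|f\|_{\mathcal B},\qquad \|G_sf\|_{L^1}\le Cs^{-1}\|f\|_{L^1}. \tag{2.5}$$

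*Maurey sampling.* Let $\|\mu\|\le4$. Draw independent pairs $(\alpha_k,\theta_k)\in\{0,\pm1\}\times\Theta$ with $\mathbb P(\alpha_k=\pm1,\theta_k\in\cdot)=\mu_\pm/4$. Then $\frac4N\sum_{k\le N}\alpha_k\sigma_{\theta_k}$ has mean $f_\mu$. Rounding the $\theta_k$ to a fixed $n^{-3}$-net of $\Theta$ in the $\ell_1$ norm changes this function by at most $4n^{-3}$. The rounded function belongs to a fixed set $\mathcal N_N$ with $\ln|\mathcal N_N|\le CN\ln n$.

## 3 Error estimates for partially gradient-enhanced approximation

The scales above reflect the following mechanism. After $n$ values have been observed, part of the target remains unknown at length scale $r$. This part acts as noise and hides Fourier coefficients of size $\tau$. The Barron ball has room for about $M$ such coefficients at frequency $1/h$, and together they carry a gradient of size $\Psi$.

### 3.1 A lower bound for all estimators

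In this subsection we regard $\mathcal X$ as a torus. We use the orthonormal basis $\varphi_k(x)=\cos(\pi k\cdot x)+\sin(\pi k\cdot x)$, $k\in\mathbb Z^d$, for which $\partial_1\varphi_k=\pi k_1\varphi_{-k}$. The first lemma shows that close pairs of nodes do not obstruct smooth interpolation.

**Lemma 3.1.** *Let $r=n^{-1/d}$ if $d\ge3$, and $r=(n\ln n)^{-1/2}$ if $d=2$. With probability at least $1/2$, for all $y_1,\dots,y_n\in[-2,2]$ there is a smooth function $u=\sum_ku_k\varphi_k$ such that $u(x_i)=y_i$ for all $i$ and*
$$\sum_ku_k^2(1+r|k|)^{2d+4}\le C_0=C_0(d).$$

*Proof.* Take a standard smooth partition of unity $(\chi_q)$ at scale $r$. It is subordinate to $O(r^{-d})$ cubes $q$ of side at most $Cr$ with bounded overlap. Put $u=\sum_q\chi_qp_q$, where, in local coordinates,
$$p_q(x)=\sum_{x_i\in q}y_i\prod_{x_j\in q,\ j\ne i}\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2}.$$
Then $u$ interpolates the data.

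The norm $\|g\|_q=\sum_{|\beta|\le d+2}r^{|\beta|}\sup_q|\partial^\beta g|/\beta!$ is submultiplicative. Each factor in the product has norm at most $Cr/|x_i-x_j|$. If $q$ contains $N$ nodes, Cauchy–Schwarz and $N\le2^{N-1}$ give
$$\|p_q\|_q^2\le4W_q,\qquad W_q=\sum_{x_i\in q}\ \prod_{x_j\in q,\ j\ne i}\frac{Cr^2}{|x_i-x_j|^2}.$$
By Parseval's identity, the sum in the lemma is at most $Cr^d\sum_qW_q$. For $d\ge3$, conditioning on $x_i$ yields
$$\mathbb EW_q\le n\lambda(q)\Big(1+\sup_{x\in q}\int_q\frac{Cr^2\,dy}{|x-y|^2}\Big)^n\le C(1+Cr^d)^n\le C .$$
For $d=2$, restrict to the event that all distances between nodes exceed $n^{-2}$, which has probability $1-O(n^{-2})$. The integral is then at most $Cr^2\ln n=C/n$, and the same bound holds on that event. Markov's inequality finishes the proof. ∎

**Theorem 3.2.** *For $0\le m\le n$ we have $\mathcal R(n,m)\ge c\Psi$ if $d\ge3$, and $\mathcal R(n,m)\ge c\Psi/\ln n$ if $d=2$.*

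*Proof.* If $d=2$, compute all scales in this proof with $n\ln n$ in place of $n$. This lowers $\Psi$ by a factor of at most $\ln n$.

*Step 1: a Gaussian target.* Put $\delta=(Mh^d)^{1/(d-1)}$. By (2.1), $h\le\delta\le1$. For a large constant $A=A(d)$ chosen below, let
$$\Lambda=\{k\in\mathbb Z^d:\ A/h\le k_1\le2A/h,\ \|k'\|_\infty\le\delta/h\}.$$
Then $AM/2\le|\Lambda|\le CAM$. With independent standard Gaussians $\zeta_k$, define
$$f=\sum_ka_k\zeta_k\varphi_k,\qquad a_k=\begin{cases}\tau,&k\in\Lambda,\\ \tau(1+r|k|)^{-d-2},&k\notin\Lambda.\end{cases}$$
This function is almost surely $C^1$. Let $f_\Lambda$ be the part of the sum over $\Lambda$, and fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $\mathcal X$.

For $k\in\Lambda$ and $\xi=\pm\pi k+y$, we have $|\xi_1|+(1+|\xi'|)/\delta\le C(1+|y|)/h$. Since $\hat\chi$ decays rapidly, Lemma 2.1 applied to $\chi f_\Lambda$ gives
$$\mathbb E\|f_\Lambda\|_{\mathcal B}^2\le C\delta^{d-1}M\tau^2h^{-d-3}=CM^2\tau^2h^{-3}=C.$$
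The case $\delta=1$ of the lemma gives
$$\mathbb E\|f-f_\Lambda\|_{\mathcal B}^2\le C\sum_{k\notin\Lambda}a_k^2(1+|k|)^{d+3}\le C\tau^2r^{-2d-3}=C.$$
Thus $\mathbb E\|f\|_{\mathcal B}^2\le C$. Moreover, for every $x$,
$$\operatorname{Var}\partial_1f(x)\le C\big(M\tau^2h^{-2}+\tau^2r^{-d-2}\big)\le C\Psi^2. \tag{3.1}$$

*Step 2: conditioning on the values.* Fix nodes for which Lemma 3.1 holds, and let $k\in\Lambda$. Let $u$ interpolate $\varphi_k$, and put $g=\varphi_k-u=\sum_jg_j\varphi_j$. Since $r|k|\ge A$, we have $g_k\ge1/2$ for large $A$. Also
$$\sum_jg_j^2/a_j^2\le(1+\sqrt{C_0})^2\tau^{-2}.$$
The Gaussian variable $\sum_jg_j\zeta_j/a_j$ has covariance $g(x_i)=0$ with each $f(x_i)$, and covariance $g_k$ with $a_k\zeta_k$. Hence
$$\operatorname{Var}\big(a_k\zeta_k\mid f(x_1),\dots,f(x_n)\big)\ge\frac{g_k^2}{\sum_jg_j^2/a_j^2}\ge c_0\tau^2,$$
where $c_0$ does not depend on $A$.

*Step 3: conditioning on the gradients.* The conditional covariance matrix of $(a_k\zeta_k)_{k\in\Lambda}$ has operator norm at most $\tau^2$. Conditioning on $md$ further jointly Gaussian variables subtracts a positive semidefinite matrix of rank at most $md$ and norm at most $\tau^2$. The remaining trace is therefore at least $(c_0|\Lambda|-md)\tau^2$. We fix $A$ so large that this is at least $M\tau^2$.

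Let $V(x)$ be the variance of $\partial_1f(x)$ given all the data. By orthonormality,
$$\int V\,d\lambda\ge h^{-2}M\tau^2=\Psi^2 .$$
By (3.1), $V\le C\Psi^2$ everywhere. It follows that $\lambda\{V\ge\Psi^2/2\}\ge c$.

*Step 4: conclusion.* A Gaussian variable of variance $V$ is at distance at least $\sqrt V/2$ from any given number with probability at least $1/2$. So every estimator satisfies
$$(\mathbb P\otimes\lambda)\big\{|\partial_1\hat f-\partial_1f|\ge\Psi/3\big\}\ge c_1,$$
where $\mathbb P$ includes the randomness of the nodes. Choose a constant $C_1$ with $\mathbb P(\|f\|_{\mathcal B}>C_1)\le c_1/2$. The minimax risk over $C_1\mathcal B$ is then at least $c_1\Psi/6$, and rescaling proves the theorem. ∎

### 3.2 A matching upper bound

Let $S_0$ consist of the first $\min\{m,\lfloor n/4\rfloor\}$ nodes. From the other nodes, form disjoint groups $S_1,S_2,S_3$ of size $\lfloor n/4\rfloor$.

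Let $R$ be a dyadic number of order $(\ln n/n)^{1/d}$, with a large enough constant. Call the dyadic cubes of side $R$ *cells*, and divide each cell into a large fixed number of equal subcubes. With probability at least $1-1/n$, every subcube contains a node of $S_1$. We work on this event.

In each cell, choose nodes from the subcubes at one corner and at its $d$ neighbouring corners. Let $I$ be cellwise affine interpolation at these nodes. On each cell, $|Ig|+R|\nabla Ig|\le C\sup|g|$, where the supremum is over that cell.

For a cell $Q$ with centre $c_Q$, put $\Theta_Q=\{\theta:|\ell_\theta(c_Q)|\le R\}$. A neuron outside $\Theta_Q$ is affine on $Q$, so
$$|(1-I)\sigma_\theta|+R\,|\nabla(1-I)\sigma_\theta|\le CR\,\mathbf 1\{\theta\in\Theta_Q\}\quad\text{on }Q. \tag{3.2}$$
For a positive measure $\nu$ of mass at most $4$, let $E_\rho(\nu)$ be the union of the cells with $\nu(\Theta_Q)\le\rho$. By (2.3) and Markov's inequality,
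$$\lambda\big(\mathcal X\setminus E_\rho(\nu)\big)\le CR/\rho. \tag{3.3}$$
These sets will control the local size of the interpolation error. They depend on the unknown target, but they have short approximate descriptions.

**Lemma 3.3.** *For $0<\rho\le16$ there is a deterministic family $\mathcal E_\rho$ of unions of cells, with $\ln|\mathcal E_\rho|\lesssim1/\rho$, such that every $\nu$ as above admits $E\in\mathcal E_\rho$ with $E_\rho(\nu)\subset E\subset E_{4\rho}(\nu)$.*

*Proof.* We may assume $\nu\neq0$. Draw $N=\lceil C\rho^{-1}\ln n\rceil$ independent points from $\nu/\|\nu\|$. Keep the cells $Q$ for which at most $2\rho N/\|\nu\|$ of these points lie in $\Theta_Q$. There are at most $n$ cells, so Chernoff's bound gives both inclusions with positive probability.

The pattern $(\mathbf 1\{\theta\in\Theta_Q\})_Q$ is determined by the signs of at most $2n$ affine functions on $\mathbb R^{d+1}$. It therefore takes at most $n^C$ values. The set $E$ is determined by $N$ patterns and an integer threshold in $[0,N]$. ∎

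**Lemma 3.4.** *With probability at least $1-C/n$, the following holds for every $v=f_\mu$ with $\|\mu\|\le2$ that vanishes on $S_1\cup S_2$. For all dyadic $\rho\in[R,16]$,*
$$\int_{E_\rho(|\mu|)}v^2\,d\lambda\lesssim\frac{r^2\rho}n. \tag{3.4}$$
*Moreover, $\|v\|_{L^1}\lesssim r^{3/2}n^{-1/2}$.*

*Proof.* Write $E_\rho=E_\rho(|\mu|)$. Since $v=(1-I)v$, (3.2) gives $|v|\le CR\rho$ on $E_\rho$. Fix a dyadic $t\in[n^{-2},CR\rho]$, and take a Maurey sample of size $N=\lceil C'R^2\rho\,t^{-2}\ln n\rceil$ with $C'$ large.

For $x\in E_{4\rho}$, the variable $4\alpha_k(1-I)\sigma_{\theta_k}(x)$ has mean $v(x)$, modulus at most $CR$, and variance at most $CR^2\rho$. By Bernstein's inequality, the sample average is within $t/4$ of $v(x)$ except with probability $n^{-3}$. A union bound, Markov's inequality and rounding now give $g\in\mathcal N_N$ such that
$$|(1-I)g-v|\le t/3$$
at every node of $S_2\cap E_{4\rho}$, and on all of $E_{4\rho}$ except a set of measure $1/n$.

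Take $E$ from Lemma 3.3 for $\nu=|\mu|$, and put
$$Z=\{x\in E:\ |(1-I)g(x)|>t/2\}.$$
This set contains no node of $S_2$. Up to measure $1/n$, it contains $\{x\in E_\rho:|v(x)|>t\}$.

Given $S_1$, the set $Z$ belongs to a fixed family whose log-cardinality is $\lesssim N+1/\rho\lesssim r^2\rho/t^2$. The group $S_2$ misses a fixed set of measure $a$ with probability at most $e^{-a|S_2|}$. Take a union bound over this family and over $t$ and $\rho$. With probability at least $1-1/n$, simultaneously for all $v$,
$$\lambda\{x\in E_\rho:|v(x)|>t\}\lesssim\frac{r^2\rho}{nt^2}.$$
Multiplying by $t^2$ and summing over the $O(\ln n)$ values of $t$ proves (3.4). The region where $|v|\le2n^{-2}$ contributes at most $4n^{-4}$.

For the last claim, apply Cauchy–Schwarz on $E_R$ and on each $E_\rho\setminus E_{\rho/2}$, using (3.3) and (3.4). ∎

The next lemma exploits the gradient labels. Let $P$ denote the average over $S_0$.

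**Lemma 3.5.** *Let $m\ge1$. Take $T=G_s$ with $s\ge1/(2n)$, or take $T=\nabla I$ and $s=R$. There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\lesssim\sqrt{s/m}+1/m$ such that*
$$\|(\nabla-T)f_\mu\|_{L^1}\le\sqrt d\,P|(\nabla-T)f_\mu|+\Delta\qquad\text{whenever }\|\mu\|\le2 .$$

*Proof.* Condition on $S_1$, and note that $|S_0|\ge m/5$. We use symmetrization, contraction and the invariance of Rademacher complexity under convex hulls [14, Chapter 26]. These reduce the claim to bounding the Rademacher complexity of each coordinate of the class $\{\pm(\nabla-T)\sigma_\theta\}$.

Halfspaces induce at most $n^C$ subsets of $S_0$, and $T$ has norm at most $Cn$ on bounded functions. So on $S_0$ the class has a uniform $n^{-1}$-net consisting of at most $n^C$ of its members.

By (2.4) or (3.2), each member is bounded by $C\mathbf 1\{|\ell_\theta|\le2s\}$. Each such slab lies in a slab $\{|\ell_{\theta'}|\le3s\}$ with $\theta'$ in the fixed net of $\Theta$. By (2.3) and Bernstein's inequality, the largest number of nodes of $S_0$ in these slabs has expectation at most $C(ms+\ln n)$. Massart's finite class lemma now bounds the expected complexity by $C\sqrt{(ms+\ln n)\ln n}/m$. ∎

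We also use the following fact [10]. For $u\ge1$ and $N$ independent copies of a square-integrable variable $Y$, there is an estimate $\hat Y$, depending only on $u$ and the copies, such that
$$\mathbb P\Big(|\hat Y-\mathbb EY|>C_2(\mathbb EY^2)^{1/2}\sqrt{u/N}\Big)\le e^{-u}. \tag{3.5}$$
Here $C_2$ is an absolute constant. One takes a median of means if $u\le cN$, and $\hat Y=0$ otherwise.

**Theorem 3.6.** *For $0\le m\le n$ there is an estimator $\hat f\in\mathcal B$ with $\sup_{f^*\in\mathcal B}\mathbb E\,L'(\hat f)\lesssim\Psi$.*

*Proof.* Let $h_0$ be the dyadic number in $(h/2,h]$, and write $G=G_{h_0}$. For dyadic $s\in(h,R]$, put $D_s=G_{s/2}-G_s$. Then
$$G=G_R+\sum_sD_s. \tag{3.6}$$
We first estimate $Gf^*$ from function values alone.

*Step 1: test functions.* Put $K_s=ns^{3/2}r^{-1/2}$. By (2.1), $K_s\ge Mr\ge1$. For dyadic $\rho\in[R,4]$, let $N=\lceil K_s/\rho\rceil$. Let $\Phi_{s,\rho}$ consist of the functions
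$$\phi=D_s^*\Big(\mathbf 1_U\frac{D_sg}{|D_sg|}\Big),\qquad g\in\mathcal N_N,\quad U=E\setminus E',\quad E\in\mathcal E_\rho,\quad E'\in\mathcal E_{\rho/2}\cup\{\emptyset\}.$$
Here $0/0=0$, and $D_s^*$ is the $L^2$ adjoint. Since $D_s$ acts within cells,
$$|\phi|\le Cs^{-1}\mathbf 1_U,\qquad u_{s,\rho}:=\ln\big(n^2|\Phi_{s,\rho}|\big)\lesssim K_s/\rho. \tag{3.7}$$

*Step 2: the estimator based on values.* Choose $f_1\in\mathcal B$ that agrees with $f^*$ on $S_1\cup S_2$. For each $\phi\in\Phi_{s,\rho}$, apply (3.5) with $u=u_{s,\rho}$ to the observed values of $(f^*-f_1)\phi$ on $S_3$. Call the result $\hat Y_\phi$.

Choose $f_2\in\mathcal B$ that agrees with $f^*$ on $S_1\cup S_2$ and satisfies, for all $s$, $\rho$ and $\phi$,
$$\Big|\int(f_2-f_1)\phi\,d\lambda-\hat Y_\phi\Big|\le C_2\|(f_2-f_1)\phi\|_{L^2}\sqrt{u_{s,\rho}/|S_3|}. \tag{3.8}$$
If there is no such function, put $f_2=f_1$. With probability at least $1-C/n$, the target $f^*$ itself qualifies and the conclusion of Lemma 3.4 holds. We assume this in Step 3.

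*Step 3: its error.* Put $e=f_2-f^*$. Represent $f^*-f_1$ and $f_2-f_1$ by measures $\mu$ and $\mu'$ of norm at most $2$, and let $\nu=|\mu|+|\mu'|$. Choose $E^{(\rho)}$ for $\nu$ by Lemma 3.3. The sets
$$U_R=E^{(R)},\qquad U_\rho=E^{(\rho)}\setminus E^{(\rho/2)}\quad(R<\rho\le4)$$
cover $\mathcal X$, because $E^{(4)}=\mathcal X$. They satisfy $U_\rho\subset E_{4\rho}(\nu)$ and, by (3.3), $\lambda(U_\rho)\le CR/\rho$.

Fix $s$ and $\rho$. By (2.3) and (2.4), $\|D_s\sigma_\theta\|_{L^2}^2\le Cs$. Maurey sampling therefore gives $g\in\mathcal N_N$ with
$$\|D_s(e-g)\|_{L^2}\le C\sqrt{s/N}.$$
The rounding error $Cn^{-3}/s$ is absorbed here, because $s\ge1/n$ and $N\lesssim n$. Let $\phi$ be the test function built from $g$ and $U_\rho$. Then
$$\int_{U_\rho}|D_se|\,d\lambda\le\int e\phi\,d\lambda+2\int_{U_\rho}|D_s(e-g)|\,d\lambda .$$
Both $f_2$ and $f^*$ satisfy (3.8), and (3.4) applies at level $4\rho$ to both $f_2-f_1$ and $f^*-f_1$. Together with (3.7), this bounds the first term. Cauchy–Schwarz bounds the second. We obtain
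$$\int_{U_\rho}|D_se|\,d\lambda\lesssim\frac1s\sqrt{\frac{r^2\rho}n}\sqrt{\frac{K_s}{\rho n}}+\sqrt{\frac r\rho}\sqrt{\frac{s\rho}{K_s}}=2\tau^{1/2}s^{-1/4}\le2\Psi .$$
Note that the level $\rho$ cancels in both terms.

There are $O(\ln^2n)$ pairs $(s,\rho)$. Also $\|G_Re\|_{L^1}\lesssim\sqrt{r/n}\le\Psi$, by (2.5) and Lemma 3.4. The exceptional event contributes $O(1/n)$, since $|Ge|\le C$. Hence (3.6) gives
$$\mathbb E\|G(f_2-f^*)\|_{L^1}\lesssim\Psi. \tag{3.9}$$

*Step 4: the finest scales.* If $m\le m_*$, take $\hat f=f_2$. By (2.5), the remaining error is at most $Ch=C\Psi$.

If $m>m_*$, let $\hat f\in\mathcal B$ minimize, to within $1/n$, the observable quantity
$$F(f)=\|G(f-f_2)\|_{L^1}+P\big|(\nabla-G)f+Gf_2-\nabla f^*\big| .$$
Since $S_0$ is independent of $f_2$, (3.9) gives $\mathbb EF(f^*)\lesssim\Psi$. By the triangle inequality,
$$\|G(\hat f-f^*)\|_{L^1}+P|(\nabla-G)(\hat f-f^*)|\le F(\hat f)+F(f^*)\le2F(f^*)+\frac1n .$$
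Lemma 3.5 now yields $\mathbb E\,L'(\hat f)\lesssim\Psi+\sqrt{h/m}+1/m$. Since $m=M$ and $h\ge1/M$, the right side is at most $3\Psi$. ∎

### 3.3 The rate of path-norm regularization

Call an estimator $f_{\hat\mu}$ *norm-regularized* if $\|\hat\mu\|\le2\|\mu\|$ for every $f_\mu$ that fits all the labels. Interpolants of nearly minimal norm have this property.

So does every minimizer of $J+\gamma\|\mu\|$ over networks of width at least $n+md+1$. Here $\gamma>0$ is arbitrary, and $J$ is any nonnegative loss that vanishes on exact fits, such as the gradient-enhanced loss of [5]. Indeed, Carathéodory's theorem turns any exact fit into one of that width without increasing the norm.

Put $\Psi_{\rm reg}=\min\{n^{-(d+3)/(4d)},\sqrt{r/m}\}$.

**Theorem 3.7.** *(a) For $d\ge2$ and $f^*\in\mathcal B$, the supremum of $L'(f)$ over all $f\in\mathcal B$ that fit the labels has expectation $\lesssim\Psi_{\rm reg}$.*

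*(b) For $d\ge4$ there is a target $f^*\in\mathcal B$, chosen before the nodes, with $0\le f^*\le1$ and the following property. With probability at least $1/2$, every norm-regularized estimator has $L'\ge c\Psi_{\rm reg}$.*

*Proof.* (a) Let $v=f-f^*$. By (2.5) and Lemma 3.4,
$$\|\nabla v\|_{L^1}\lesssim s+s^{-1}r^{3/2}n^{-1/2}.$$
Optimizing over dyadic $s$ gives the first term of $\Psi_{\rm reg}$.

Next, $(\nabla-\nabla I)v=\nabla v$ vanishes on $S_0$. Lemma 3.5 therefore gives the bound $\sqrt{r/m}+1/m$. If $\sqrt{r/m}$ is the smaller term of $\Psi_{\rm reg}$, then $m\ge n^{(d+1)/(2d)}\ge1/r$, so $1/m\le\sqrt{r/m}$. The exceptional events contribute $O(1/n)$.

(b) Let $\eta=c_*\Psi_{\rm reg}$ with a small constant $c_*$, and put
$$z(x)=\eta^2\big(1+\sin(e_1\cdot x/\eta)\big).$$
By (2.2), $\|z\|_{\mathcal B}\le C$. We work with the target $z$ and divide by this constant at the end.

We first fit the labels of $z$ at small cost. Let $s_i$ be the largest number in $\{r,r/2,r/4,\dots\}$ that is at most half the distance from $x_i$ to the other nodes. Then $\mathbb P(s_i=s)\le C(s/r)^d$. Take a smooth $\chi$ supported in the open unit ball and equal to $1$ near $0$. The function
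$$u(x)=\sum_i\chi\Big(\frac{x-x_i}{s_i}\Big)\Big(z(x_i)+\mathbf 1\{i\le m\}\,\nabla z(x_i)\cdot(x-x_i)\Big)$$
fits all the labels, and its summands have disjoint supports.

Let $u_s$ collect the terms with $s_i=s$. For integers $0\le k\le d+2$,
$$\|u_s\|_{H^k}^2\le Cs^{d-2k}\sum_{i:\,s_i=s}\big(\eta^4+\mathbf 1\{i\le m\}\eta^2s^2\big).$$
By interpolation, this also holds for $k=(d+3)/2$. Since $d\ge4$, the sum over $s$ converges geometrically:
$$\mathbb E\|u\|_{H^{(d+3)/2}}\le C\sum_s\Big(\frac sr\Big)^{d/2}\Big(\eta^2\sqrt{\frac n{s^3}}+\eta\sqrt{\frac ms}\Big)\le C\Big(\eta^2\sqrt{\frac n{r^3}}+\eta\sqrt{\frac mr}\Big)\le Cc_* .$$
For small $c_*$, Lemma 2.1 and Markov's inequality give an exact fit of norm at most $1/12$ with probability at least $1/2$. Every norm-regularized estimator then has $\|\hat\mu\|\le1/6$.

Finally, put $\psi(x)=\cos(e_1\cdot x/\eta)$. Integration along lines parallel to $e_1$ gives $|\int\psi\,\partial_1\sigma_\theta\,d\lambda|\le\eta$ for every $\theta$. On the other hand, $\int\psi\,\partial_1z\,d\lambda\ge\eta/3$. Hence $L'(f_{\hat\mu})\ge\eta/3-\eta/6=\eta/6$. ∎

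## 4 Applications to uncertainty quantification

Suppose that a quantity of interest lies in $\mathcal B$ and is simulated at independent uniform parameter values. Then $L'$ is the mean error in its sensitivities. The table lists the exponents $a$ in the rates $n^{-a}$, for three of the dimensions tested in [5].

| $d$ | no gradients, norm-regularized | no gradients, best estimator | fixed percentage of gradients |
|---|---|---|---|
| 4 | 7/16 | 11/20 | 5/8 |
| 8 | 11/32 | 19/40 | 9/16 |
| 16 | 19/64 | 7/16 | 17/32 |
| $d\to\infty$ | 1/4 | 2/5 | 1/2 |

Now let a forward solve cost $1$, and let a gradient cost an additional $\kappa\ge1$.

**Corollary 4.1.** *For a large budget $B$, the minimum of $\mathcal R(n,m)$ subject to $m\le n$ and $n+\kappa m\le B$ is, up to powers of $\ln B$,*
$$\min\Big\{B^{-\frac{2d+3}{5d}},\ \kappa^{1/6}B^{-\frac{d+1}{2d}}\Big\}.$$

*Proof.* The risk $\mathcal R$ is nonincreasing in both arguments. The minimum therefore lies between $\mathcal R(\lfloor B\rfloor,\lfloor B/\kappa\rfloor)$ and $\mathcal R(\lfloor B/2\rfloor,\lfloor B/(2\kappa)\rfloor)$. Apply Theorems 3.2 and 3.6. ∎

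Gradients thus remain worth computing until one of them costs about $B^{3(d-1)/(5d)}$ forward solves. This conclusion is specific to random designs. If the nodes can be chosen, $d$ additional nearby values approximate a gradient by difference quotients.

## 5 Conclusion

We have determined the minimax gradient risk on the Barron ball, up to logarithms, in every fixed dimension $d\ge2$ and for every number of gradient labels. A fixed percentage of such labels gives an exponent that no estimator can reach from random function values alone. When the labels are polynomially scarce and $d\ge4$, path-norm regularization loses a further power of $n$.

Our constants depend on $d$, and the logarithmic factors prevent a comparison between two fixed percentages. We make no claim that the estimator of Theorem 3.6 can be computed efficiently. An efficient estimator with the same rate, and the sharp rates for the squared gradient risk, are left open.
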